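\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Error Bound for CVOD-based Column Selection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large column subset selection problem (CSSP) can be made tractable by partitioning the columns and selecting from each part. Emelianenko and Oldaker \cite{EO} bounded the error of this procedure when the partition comes from the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) or its adaptive variant. We give a short, self-contained proof of their main theorem, with the same constant and no added hypotheses. For a partition with one set, the proof is a single estimate on a weighted sum of squared singular values. For two or more sets, the bound exceeds the norm of the data matrix and so holds automatically. A separate short argument recovers both of their intermediate energy estimates with improved constants.
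\end{abstract}

\section{Introduction}

Approximating a matrix by a few of its own columns gives a low-rank model whose basis vectors are actual data points. Good columns are expensive to find when the matrix is large. Emelianenko and Oldaker \cite{EOadapt} therefore proposed to cluster the columns first, for instance with the \textsf{CVOD} method of Du and Gunzburger \cite{DG}, and then to select within each cluster. In \cite{EO} they allowed any selection routine that returns linearly independent columns, and proved an error bound for the resulting algorithms, \textsf{CVOD+CSSP} and \textsf{adaptCVOD+CSSP}. Their proof, the only one we know of, passes through a subspace distance theorem, a perturbation lemma for projectors, and two estimates for the \textsf{CVOD} energy. (The first energy estimate is quoted again in \cite{EOfamily}.) The purpose of this note is to replace that chain with one scalar computation and a division into two cases. The new proof needs only the existence of the singular value decomposition (SVD) and elementary properties of orthogonal projectors. We first recall the selection problem and the algorithms. The analysis comes next, and we close with a brief conclusion.

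\section{The Column-Subset Selection Problem (CSSP)}

Let $A\in\mathbb{R}^{m\times n}$ and $0<r<\operatorname{rank}(A)$. The CSSP asks for a matrix $C$ made of $r$ columns of $A$ for which the reconstruction error $\|(I_m-CC^\dagger)A\|_F$ is small. Here $C^\dagger$ is the Moore--Penrose pseudoinverse, so $CC^\dagger$ is the orthogonal projector onto the range of $C$.

Many general bounds on this error involve the rows of the leading right singular vectors of $A$ that correspond to the chosen columns; see \cite{ABD} and its references. The bounds considered here involve $\|C^\dagger\|_2$ instead. The underlying principle is that columns with small $\|C^\dagger\|_2$ are nearly orthogonal to the left singular vectors with small singular values. It goes back to Golub, Klema and Stewart \cite{GKS} and is standard in the theory of rank-revealing QR factorizations \cite{CH}.

\section{CVOD-based CSSP}

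The algorithms of \cite{EO} have a partitioning stage and a selection stage. We review each and record the properties that the analysis uses.

\medskip
\noindent\textbf{Notation: } A set of columns is identified with the matrix they form. If $V$ has $m$ rows, its singular values $\sigma_1(V)\ge\dots\ge\sigma_m(V)\ge0$ are padded with zeros as necessary. We write $A_r$ for the rank-$r$ truncated SVD of $A$, so that
\[
\|A-A_r\|_F^2=\sum_{j>r}\sigma_j(A)^2,\qquad \|A\|_F^2=\|A-A_r\|_F^2+\|A_r\|_F^2.
\]

\subsection{CVOD and Adaptive CVOD}

Both methods divide the columns of $A$ into Voronoi sets $V_1,\dots,V_k$, with the aim of reducing the energy $\sum_i\|(I_m-U_iU_i^T)V_i\|_F^2$. They alternate between two steps. One takes the centroid $U_i$ to be the $d_i$ leading left singular vectors of $V_i$, and the other reassigns each column to the nearest centroid subspace. In \textsf{CVOD} the $d_i$ are prescribed positive integers with sum $r$. In \textsf{adaptCVOD} only their sum $r$ is prescribed, and a set whose dimension drops to zero is removed. From now on, $k$, $V_i$ and $d_i$ denote the values at termination.

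\subsection{Partitioned CSSP}

The selection stage visits the sets one at a time. It projects $V_i$ orthogonally to all columns chosen so far, and a CSSP routine picks $d_i$ linearly independent columns of the projected matrix. The corresponding columns of $V_i$ form $C_i$. These are also independent, since any linear relation among them would survive the projection. Hence an output $C\in\mathbb{R}^{m\times r}$ of either algorithm has the following property.
\begin{itemize}
\item[(P)] The sets $V_1,\dots,V_k$ partition the columns of $A$, and $C=[C_1\ \cdots\ C_k]$, where $C_i$ consists of $d_i\ge1$ linearly independent columns of $V_i$ and $d_1+\dots+d_k=r$.
\end{itemize}

\section{Analysis}

We begin by recalling the result to be proved. Put
\[
\zeta=\max_i\bigl(1+\|C_i^\dagger\|_2\|V_i\|_2\bigr),\qquad L^*=\max_i\lceil r/d_i\rceil .
\]
The main theorem of Emelianenko and Oldaker \cite[Theorem 5]{EO} states that the output of either algorithm satisfies
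\begin{equation}\label{main}
\|(I_m-CC^\dagger)A\|_F\le\zeta\left(\|A-A_r\|_F^2+\Bigl(1-\frac1{L^*}\Bigr)\|A_r\|_F^2\right)^{1/2}.
\end{equation}
Lemma \ref{one} and Theorem \ref{thm} below make up the entire proof of \eqref{main}. Section \ref{energy} is a supplement on which that proof does not depend.

\subsection{Preliminaries}

Our only preparatory result concerns a single set of columns. Its proof uses weights in $[0,1]$ with a fixed sum, as in the usual proof of Ky Fan's maximum principle \cite{Fan}. The weights are bounded by the principle of \cite{GKS} mentioned above, which also underlies \cite[Lemma 2]{EO}, applied to one singular vector at a time.

\begin{lemma}\label{one}
Let $V$ be a real matrix with $m$ rows, let $C$ consist of $d\ge1$ linearly independent columns of $V$, and put $\kappa=\|C^\dagger\|_2\|V\|_2$. Then
\[
\|(I_m-CC^\dagger)V\|_F^2\le(1+\kappa^2)\sum_{j>d}\sigma_j(V)^2 .
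\]
\end{lemma}

\begin{proof}
Write $VV^T=\sum_{j=1}^m\sigma_j^2u_ju_j^T$ with $\sigma_j=\sigma_j(V)$ and orthonormal $u_j$. Let $P=CC^\dagger$ and $w_j=\|Pu_j\|_2^2=u_j^TPu_j\in[0,1]$. Then
\begin{equation}\label{weights}
\sum_{j\le d}(1-w_j)=\sum_{j>d}w_j
\qquad\text{and}\qquad
w_j\le\|C^\dagger\|_2^2\,\sigma_j^2 .
\end{equation}
The identity holds because $\sum_jw_j=\operatorname{tr}P=d$. The inequality holds because $Pu_j=(C^\dagger)^TC^Tu_j$, and $C^Tu_j$ is a subvector of $V^Tu_j$, which has norm $\sigma_j$. Since $\|(I_m-P)V\|_F^2=\operatorname{tr}\bigl((I_m-P)VV^T\bigr)$, the two parts of \eqref{weights} give in turn
\[
\|(I_m-P)V\|_F^2=\sum_{j=1}^m\sigma_j^2(1-w_j)
\le\sigma_1^2\sum_{j>d}w_j+\sum_{j>d}\sigma_j^2
\le(\kappa^2+1)\sum_{j>d}\sigma_j^2 .\qedhere
\]
\end{proof}

\subsection{Error Bounds}

The main theorem now follows by counting the Voronoi sets.

\begin{theorem}\label{thm}
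Let $A\in\mathbb{R}^{m\times n}$ and $0<r<\operatorname{rank}(A)$. Then \eqref{main} holds for every $C$ with property {\rm(P)}. In particular, it holds for the output $C\in\mathbb{R}^{m\times r}$ of \textsf{CVOD+CSSP} or \textsf{adaptCVOD+CSSP}.
\end{theorem}

\begin{proof}
If $k=1$, then $V_1=A$, $d_1=r$ and $L^*=1$. Lemma \ref{one} gives \eqref{main}, because $1+\kappa^2\le(1+\kappa)^2=\zeta^2$.

If $k\ge2$, then $d_1<r$, so $L^*\ge2$. Also $\zeta\ge1+\|C_1^\dagger\|_2\|C_1\|_2\ge2$. The right side of \eqref{main} is therefore at least
\[
2\left(\tfrac12\|A-A_r\|_F^2+\tfrac12\|A_r\|_F^2\right)^{1/2}=\sqrt2\,\|A\|_F .
\]
The left side is at most $\|A\|_F$, since $I_m-CC^\dagger$ is an orthogonal projector.
\end{proof}

\noindent\textbf{Remark: } The proof never forms a difference of two projectors, and this avoids a small error in the original argument. As printed, Theorem 2 and Lemma 2 of \cite{EO} each lack a factor $\sqrt2$. For example, if $A=\operatorname{diag}(2,1)$ and $C$ is its second column, the projectors in that lemma are at Frobenius distance $\sqrt2$, while the asserted bound is $1$. Restoring the factor with no other change would replace $\zeta$ by $1+\sqrt2(\zeta-1)$. Theorem \ref{thm} shows that \eqref{main} is correct as stated.

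\subsection{Energy Bounds}\label{energy}

For $k\ge2$, the inequality \eqref{main} carries no information about the partition. The two intermediate estimates of \cite{EO} are informative, so we show that they too have short proofs. As in the analysis in \cite{EO}, let $U_i$ be the centroid of the final set $V_i$. The energy at termination is then
\[
\mathcal{G}^*=\sum_{i=1}^k\|(I_m-U_iU_i^T)V_i\|_F^2=\sum_{i=1}^k\sum_{j>d_i}\sigma_j(V_i)^2 .
\]
The first estimate, which is the precise form of \cite[Theorem 3]{EO} given in its proof, is $\|(I_m-CC^\dagger)A\|_F^2\le\zeta^2\mathcal{G}^*$. Since the range of $C$ contains that of each $C_i$, we have, as in \cite{EO},
\begin{equation}\label{split}
\|(I_m-CC^\dagger)A\|_F^2\le\sum_{i=1}^k\|(I_m-C_iC_i^\dagger)V_i\|_F^2 ,
\end{equation}
and the estimate follows by applying Lemma \ref{one} to each term. A closer look at the weights gives the optimal constant.

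\begin{theorem}\label{sharp}
If {\rm(P)} holds, then $\|(I_m-CC^\dagger)A\|_F^2\le(\zeta-1)^2\mathcal{G}^*$. For every value $\zeta\ge2$, equality occurs for some $A$ and $C$ satisfying {\rm(P)}.
\end{theorem}

\begin{proof}
By \eqref{split}, it suffices to prove Lemma \ref{one} with $\kappa^2$ in place of $1+\kappa^2$. In the notation of its proof, we claim that
\begin{equation}\label{better}
\sigma_1^2w_j+\sigma_j^2(1-w_j)\le\kappa^2\sigma_j^2\qquad\text{for all }j.
\end{equation}
If $w_j=0$, this holds because $\kappa\ge1$. Otherwise $\sigma_j>0$ by \eqref{weights}, and $y=Pu_j/\sqrt{w_j}$ is a unit vector in the range of $C$ with $(u_j^Ty)^2=w_j$. Padding $C^\dagger y$ with zeros gives a solution of $Vx=y$, and $V^\dagger y$ is the shortest solution. Thus
\[
\|C^\dagger\|_2^2\ge\|V^\dagger y\|_2^2=\sum_{l:\,\sigma_l>0}\frac{(u_l^Ty)^2}{\sigma_l^2}\ge\frac{w_j}{\sigma_j^2}+\frac{1-w_j}{\sigma_1^2},
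\]
where the last step uses that the numerators in the sum add up to $1$. Multiplying by $\sigma_1^2\sigma_j^2$ proves \eqref{better}. The identity in \eqref{weights} now yields
\[
\|(I_m-P)V\|_F^2=\sum_j\sigma_j^2(1-w_j)\le\sum_{j>d}\bigl(\sigma_1^2w_j+\sigma_j^2(1-w_j)\bigr)\le\kappa^2\sum_{j>d}\sigma_j^2 .
\]
For equality, take $k=r=1$ and $A=\operatorname{diag}(t,1)$ with $t\ge1$, and let $C$ be the second column. Then the error is $t$, while $\zeta-1=t$ and $\mathcal{G}^*=1$.
\end{proof}

The second estimate is \cite[Theorem 4]{EO}. We keep its comparison with the leading singular subspace of $A$, but use an average instead of cutting that subspace into pieces. This replaces $1/L^*$ by a number that is at least as large.

\begin{theorem}\label{avg}
If {\rm(P)} holds and $d_{\min}=\min_id_i$, then
\[
\mathcal{G}^*\le\|A-A_r\|_F^2+\Bigl(1-\frac{d_{\min}}{r}\Bigr)\|A_r\|_F^2 .
\]
\end{theorem}

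\begin{proof}
Ky Fan's principle \cite{Fan} states that $\|\Pi V\|_F^2\le\sum_{j\le r}\sigma_j(V)^2$ for every orthogonal projector $\Pi$ of rank $r$. Choose $\Pi$ with $\Pi A=A_r$. The mean of the first $r$ terms of a nonincreasing sequence is at most the mean of its first $d_i$ terms, so
\[
\|A_r\|_F^2=\sum_i\|\Pi V_i\|_F^2\le\sum_i\frac r{d_i}\sum_{j\le d_i}\sigma_j(V_i)^2\le\frac r{d_{\min}}\bigl(\|A\|_F^2-\mathcal{G}^*\bigr).
\]
Rearranging gives the result.
\end{proof}

\noindent\textbf{Remark: } Together, Theorems \ref{sharp} and \ref{avg} show that \eqref{main} remains true with $\zeta-1$ in place of $\zeta$ and $r/d_{\min}$ in place of $L^*$.

\section{Conclusion}

The error bound of \cite{EO} for \textsf{CVOD+CSSP} and \textsf{adaptCVOD+CSSP} reduces to the case of one Voronoi set, where it follows from the two scalar facts in \eqref{weights}. The same weights give a sharp comparison between the reconstruction error and the energy. None of the proofs uses the way in which the partition was found. A natural next step is to bound $\mathcal{G}^*$ using the Voronoi assignment rule, since Theorem \ref{sharp} would turn any such bound into a guarantee for the selected columns.

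\end{document}
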